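# LOSS OF EXISTENCE AND UNIQUENESS OF FINITE ELEMENT NASH EQUILIBRIA IN PLANAR STOKES CONTROL WITH PARTIAL OBSERVATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players apply distributed forces to a Stokes flow of viscosity $\nu$ in a convex polygon. Each tracks a target on a polygonal region, has a control cost $\alpha_i$, and uses discontinuous polynomials of degree $k$ on a mesh of their own. The unconstrained continuous game has a unique Nash equilibrium. With zero data and a shared $L^2$-norm bound on the velocity, the only equilibrium is rest. For $k\ge1$ both properties pass to the finite element game if $\nu^2\min_i\alpha_i\ge C\bar h^4$, where $\bar h$ is the largest mesh size. We prove that this condition is sharp up to the constant. Whenever one player observes less than the whole domain, there are quasi-uniform meshes on which, for a range of costs ending at $c\bar h^4/\nu^2$, the constrained game with zero data has an equilibrium that attains the bound. If the other player observes the whole domain, then for suitable costs of this order the unconstrained discrete game has no equilibrium for generic data. For $k=0$ we obtain both failures on graded meshes, without a sharp threshold.

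**Keywords:** Nash equilibrium, Stokes equations, finite elements, state constraints, spurious solutions.

## 1 Introduction

Control problems in which several agents act on one physical system are commonly modelled as Nash games. For linear equations and quadratic costs, see [2, 10, 11], and for shared state constraints, see [6]. Uniqueness is usually obtained from monotonicity or from a potential. Both properties pass to subspaces, so the discrete game then needs no separate existence theory.

Buda, Rathish Kumar and Rathi [1] analyse such a game for the Stokes equations. Their scheme gives each player a separate control mesh. Both players observe the whole domain, which makes the optimality system coercive and uniquely solvable on all meshes. Their computed example, however, prescribes a target on a subdomain, and the $L^2$-norm state constraint of their title does not enter their optimality system.

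We ask how far this unconditional theory extends to observation on subdomains. The continuous game causes no difficulty when both players control the whole domain. Neither does the discrete game on a common control mesh. With separate meshes in two dimensions, we find the following.

- For $k\ge1$, the condition $\nu^2\min_i\alpha_i\ge C\bar h^4$ gives a unique unconstrained equilibrium and excludes spurious constrained equilibria for zero data (Theorem 3.1).
- The condition is sharp up to its constant for both purposes (Theorem 3.2). Below it, the discrete fluid can move with the largest permitted energy although both players want it at rest.
- For every $k\ge0$, full observation as in [1] is the only choice of polygonal regions that excludes such spurious equilibria for all meshes and costs (Corollary 3.3).

For a single player, relations between the cost and the mesh size govern accuracy [4], and the coupling $\alpha=h^4$ is used to design robust methods [8]. That discrete problem always has exactly one solution. In the game, solvability itself is at stake at this scale. We know of no earlier example of this failure or determination of its threshold.

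The mechanism is local. The player with the finer mesh cancels the opponent's control, up to thin counterflowing jets along the edges of the coarser mesh. If such an edge lies on the boundary of an observation region, only one side of the jet is observed. The response to it can then reinforce the jump that caused it. To quantify this, we use the fact that difference quotients of order $1/2$ detect jumps, an idea developed by Poliakovsky [9]. We prove the elementary case that we need.

Section 2 formulates the game. Section 3 introduces the discretization and proves the main results. Section 4 gives an example, and Section 5 concludes.

## 2 Problem Formulation: Bi-objective Stokes Control with Observation Regions

Let $\Omega\subset\mathbb R^2$ be a convex polygon. Let $O_1,O_2\subseteq\Omega$ be nonempty open Lipschitz polygons with indicator functions $\chi_1,\chi_2$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm, and $\|\cdot\|_{j;G}$ for the norm of $H^j(G)$. Operator norms are also written $\|\cdot\|$. Let $\mathbf V$ be the space of solenoidal fields in $\mathbf H_0^1(\Omega)$.

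### 2.1 The Nash control problem

Let $Sg\in\mathbf V$ solve $-\nu\Delta y+\nabla p=g$. The operator $S$ is compact and self-adjoint on $\mathbf L^2(\Omega)$, and by [7]
$$\|Sg\|_{2;\Omega}\le C\nu^{-1}\|g\|. \tag{2.1}$$
For data $f,y_{1,d},y_{2,d}\in\mathbf L^2(\Omega)$ and costs $\alpha_i>0$, set
$$y=S(f+u_1+u_2),\qquad \mathcal J_i(u_1,u_2)=\tfrac12\|\chi_i(y-y_{i,d})\|^2+\tfrac{\alpha_i}2\|u_i\|^2 .$$
For $O_1=O_2=\Omega$ this is the game of [1] with identity control operators.

Player $i$ chooses $u_i$ in a closed subspace of $\mathbf L^2(\Omega)$ with orthogonal projection $P_i$. In the continuous game $P_i=I$.

**Definition 2.1.** A pair $(u_1,u_2)$ is a *Nash equilibrium* if each $u_i$ minimizes $\mathcal J_i$ with the other control fixed. Given $\delta>0$, it is a *constrained equilibrium* if $\|y\|\le\delta$ and each $u_i$ minimizes $\mathcal J_i$ among the controls that preserve this bound.

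We study two properties.

- **(U)** For all data there is exactly one Nash equilibrium.
- **(Z)** For zero data and every $\delta>0$, the only constrained equilibrium is $(0,0)$.

### 2.2 Optimality conditions, existence and uniqueness

By convexity, the Nash equilibria are the solutions of
$$\alpha_iu_i+P_iS\chi_i(y-y_{i,d})=0,\qquad i=1,2. \tag{2.2}$$
For multipliers $\lambda_i\ge0$, consider the homogeneous system
$$u_i=-P_iS\gamma_iy,\qquad y=S(u_1+u_2),\qquad \gamma_i=\frac{\chi_i+\lambda_i}{\alpha_i}. \tag{2.3}$$
By the Fredholm alternative, (U) holds if and only if (2.3) with $\lambda_1=\lambda_2=0$ has only the zero solution.

Now let the data vanish. By convexity, every solution of (2.3) with $\|y\|=\delta$ is a constrained equilibrium. Conversely, at a constrained equilibrium, the multiplier rule gives player $i$'s equation in (2.3) unless
$$\|y\|=\delta\quad\text{and}\quad P_iSy=0 .$$
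In that exceptional case we call player $i$ *blocked*. For zero data we also have
$$\|y\|^2=(P_1Sy,u_1)+(P_2Sy,u_2), \tag{2.4}$$
so the players cannot both be blocked.

**Proposition 2.1.** *If $P_1=P_2$, or if $O_1=O_2=\Omega$, then* (U) *and* (Z) *hold. In particular, they hold for the continuous game.*

*Proof.* Suppose $P_1=P_2$. If one player were blocked, both would be, so neither is. With $\gamma=\gamma_1+\gamma_2$, system (2.3) gives
$$(\gamma y,y)=(S\gamma y,u_1+u_2)=-\|P_1S\gamma y\|^2 .$$
Hence $\gamma_iy=0$ and $u_i=0$.

Suppose $O_1=O_2=\Omega$. The $i$th term in (2.4) is zero if player $i$ is blocked, and equals $-\gamma_i\|P_iSy\|^2$ otherwise. Thus $y=0$, nobody is blocked, and $u_i=0$. ∎

## 3 Finite Element Approximation and the Mesh Condition

### 3.1 Finite element approximation

As in [1], we discretize the state by Taylor–Hood or MINI elements on an inf-sup stable, quasi-uniform family with mesh size $h\to0$. The discrete solution operator $S_h$ is self-adjoint and has finite rank. By (2.1) and the standard duality estimate [5],
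$$\|S-S_h\|\le C\nu^{-1}h^2 . \tag{3.1}$$

Player $i$ uses discontinuous vector polynomials of degree at most $k$ on a conforming triangulation with largest diameter $h_{U_i}$. From now on, $P_i$ projects onto this space and $Q_i=I-P_i$. Section 2.2 applies with $S_h$ in place of $S$.

Adding the two control equations shows that the discrete system (2.3) has a nonzero solution exactly when
$$\mathcal D(\gamma_1,\gamma_2):=\det\big(I+P_1S_h\gamma_1S_h+P_2S_h\gamma_2S_h\big) \tag{3.2}$$
vanishes. Such a solution has $y\ne0$. All determinants below are those of finite-rank perturbations of the identity.

### 3.2 Main results

**Theorem 3.1.** *Let $\bar h=\max\{h,h_{U_1},h_{U_2}\}$ and $\alpha=\min\{\alpha_1,\alpha_2\}$. There is a constant $C_0$, depending only on $\Omega$ and the constant in* (3.1), *such that the discrete game satisfies* (U) *and* (Z) *whenever*
$$\nu^2\alpha\ge C_0\bar h^4\quad(k\ge1),\qquad\qquad \nu^2\alpha\ge C_0\bar h^2\quad(k=0).$$

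**Theorem 3.2.** *Let $O_1\ne\Omega$, $k\ge0$ and $r>0$. There are conforming triangulations $\mathscr T_{n,m}$ of $\Omega$, for $n,m\ge1$, and a constant $K$ with the following properties. The angles of $\mathscr T_{n,m}$ are bounded below, and its largest and smallest diameters are comparable to $1/n$ and $2^{-m}/n$, uniformly in $n$ and $m$.*

*Let player 1 use $\mathscr T_{n,m}$, let player 2 use any mesh, and put $\underline h=\max\{h,h_{U_2},2^{-m}h_{U_1}\}$. Suppose that $k\ge1$, $n\ge2^m$ and*
$$K\,\underline h^2h_{U_1}^2\ \le\ \nu^2\alpha_1\ \le\ K^{-1}h_{U_1}^4 . \tag{3.3}$$

**(a)** *For every $\alpha_2\ge r\alpha_1$ and every $\delta>0$, the discrete game with zero data has a constrained equilibrium with $\|y\|=\delta$.*

**(b)** *If $O_2=\Omega$, there is a cost $\alpha_2$, comparable to $\alpha_1(\nu^2\alpha_1/h_{U_1}^4)^{1/3}$, for which the discrete game has no Nash equilibrium unless the data lie in a certain closed hyperplane.*

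*For $k=0$, fix $s\in(0,3)$. Then* (a) *and* (b) *hold for $\nu^2\alpha_1=h_{U_1}^{4+s}$, provided that $n$ is large and $\underline h$ is small enough depending on $n$.*

Let $k\ge1$, fix a large $m$, and take $h,h_{U_2}\le2^{-m}h_{U_1}$. The family $(\mathscr T_{n,m})_n$ is quasi-uniform, and (3.3) becomes
$$K4^{-m}\bar h^4\le\nu^2\alpha_1\le K^{-1}\bar h^4 .$$
With $r=1$, part (a) covers equal costs throughout this range. At its upper end, both costs in (b) are comparable to $\bar h^4/\nu^2$. Thus the first condition of Theorem 3.1 is sharp up to its constant for both (U) and (Z).

**Corollary 3.3.** *Let $k\ge0$. The discrete game satisfies* (Z) *for all meshes and all costs if and only if $O_1=O_2=\Omega$.*

The corollary follows from Proposition 2.1 and Theorem 3.2(a), after relabelling the players if necessary.

### 3.3 Proof of the main results

The proof of Theorem 3.2 rests on five lemmas, which reduce the sign of (3.2) to that of a determinant of order $k+1$.

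Let
$$\Phi(x)=\frac1{4\pi}\Big(-\log|x|\,I+\frac{x\otimes x}{|x|^2}\Big)$$
be the Stokeslet. Let $T_R$ be the triangle with base $e=(0,1)\times\{0\}$ and apex $(\frac12,R)$. For $g\in\mathbb P_k(e)$, put $v_g=\Phi_{11}*(g\,ds)$. Let $N(R)g$ be the trace on $e$ of the $L^2(T_R)$-projection of $v_g$ onto $\mathbb P_k$.

**Lemma 3.1.** *There are $R_+,R_->0$, depending only on $k$, such that*
$$N:=2^{-3/2}\big(N(R_-)-N(R_+)\big)$$
*has a positive, algebraically simple eigenvalue $\kappa$.*

*Proof.* For $R\ge1$, $x\in T_R$ and $x'\in e$, we have $x_2/R\le|x-x'|/R\le2$. Therefore
$$\Big|v_g(x)+\frac{\log R}{4\pi}\int_eg\Big|\le C\big(1+|\log(x_2/R)|\big)\|g\|_{0;e}.$$
The mean square of $1+|\log(x_2/R)|$ over $T_R$ does not depend on $R$. The projection commutes with affine maps, so
$$N(R)g=-\frac{\log R}{4\pi}\int_eg+O(\|g\|_{0;e}). \tag{3.4}$$
Fix $R_-=\frac12$ and let $R_+\to\infty$. The real matrix $N/\log R_+$ tends to a positive multiple of the rank-one projection $g\mapsto\int_eg$. For large $R_+$ it therefore has a simple positive eigenvalue. ∎

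Fix $0<\vartheta_1<1/\kappa<\vartheta_2$ so close to $1/\kappa$ that
$$\det(I-\vartheta_1N)\,\det(I-\vartheta_2N)<0 . \tag{3.5}$$

**Construction of the meshes.** Put $D_j=(-2+2^{-j},2-2^{-j})^2$. We first build a reference patch.

1. Divide $D_0$ into four unit squares. For $1\le j\le m$, divide $D_j\setminus D_{j-1}$ into squares of side $2^{-j}$. Divide $(-2,2)^2\setminus D_m$ into squares of side $2^{-m}$.
2. Join the centre of each square to all vertices on its boundary. This gives a conforming mesh of right isosceles triangles, symmetric about $\{x_2=0\}$.
3. Stretch $x_2$ by a fixed factor $\sigma>\max\{R_+,R_-\}$. Call the resulting rectangle $D$.
4. Move the centres of the two rectangles adjacent to $e$ to $(\frac12,R_+)$ and $(\frac12,-R_-)$.

Only finitely many shapes of triangles occur, independently of $m$. Every edge in $\Gamma=D\cap\{x_2=0\}$ other than $e$ separates two mirror-image triangles.

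Since $O_1\ne\Omega$, the interior of some side of $O_1$ meets $\Omega$. Choose coordinates so that $0\in\Omega$ and $O_1$ coincides with $\{x_2>0\}$ near $0$. Choose $H_0>0$ and a triangulation $\mathscr T_0$ of $\Omega$ that contains the four triangles into which the diagonals cut $H_0D$.

Subdivide each triangle of $\mathscr T_0$ uniformly, with $2^{m+2}n$ segments on each edge, and put $H=H_0/n$. Then $HD$ is a union of cells and has $2^{m+2}$ equal segments on each side. Replace its cells by the reference patch scaled by $H$. This defines $\mathscr T_{n,m}$. It has the stated geometric properties, and $h_{U_1}$ is comparable to $H$.

**Rescaling.** Let $\gamma_0$ be a measurable function with $0\le\gamma_0\le1/(r\alpha_1)$, and let $\vartheta\in\{\vartheta_1,\vartheta_2\}$. We study $\mathcal D$ at
$$\gamma_1=\frac{\chi_1}{\alpha_1},\qquad \gamma_2=\gamma_0+\mu(\vartheta),\qquad \mu(\vartheta)=\frac{\nu^2}{(H\ell)^4},\qquad \ell=\Big(\frac{\vartheta\nu^2\alpha_1}{H^4}\Big)^{1/3}. \tag{3.6}$$
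Until the end of Lemma 3.5 we work on $H^{-1}\Omega$, and $S,S_h$ denote the operators there with unit viscosity. The determinant is unchanged if $\gamma_i$ is replaced by $c_i=H^4\nu^{-2}\gamma_i(H\,\cdot)$. With $c=c_1+c_2$, we have
$$c_1=\vartheta\ell^{-3}\chi_1(H\,\cdot),\qquad \ell^{-4}\le c\le\ell^{-4}+C\ell^{-3},\qquad \|\nabla^2Sg\|\le C\|g\|. \tag{3.7}$$
Constants depend only on $\Omega$, $O_1$, $k$, $r$ and the constant in (3.1). We assume $\ell\le1$. We also take $H$ so small that $2B\subset H^{-1}\Omega$, where $B=2D$, and that $H^{-1}O_1$ meets $B$ in $B^+=B\cap\{x_2>0\}$.

Split $Q_1=Q^c+Q^f$ into its parts on $D$ and outside $D$. Let $X$ be $\mathbf H^1(D)$ modulo polynomials of degree at most $\min\{k,1\}$, with the quotient norm induced by $\|\nabla\cdot\|_{0;D}$. On each cell $T\subset D$, scaling gives
$$h_T^{-2}\|Q^c\varphi\|_{0;T}^2+\|\nabla Q^c\varphi\|_{0;T}^2+h_T^{-1}\|Q^c\varphi\|_{0;\partial T}^2\le C\|\nabla\varphi\|_{0;T}^2 . \tag{3.8}$$
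In particular, $Q^c:X\to\mathbf L^2$ is bounded uniformly in $m$.

Let $\tau=(1,0)$, and let $[\![\cdot]\!]$ denote the upper trace minus the lower trace on $\Gamma$. Define
$$\mathsf j\varphi=[\![Q^c\varphi]\!]\cdot\tau,\qquad \mathsf Vg=2^{-3/2}\,\Phi*(g\tau\,ds),\qquad \mathcal N=\mathsf V\mathsf j .$$
By (3.8), $\mathsf j:X\to L^2(\Gamma)$ is bounded uniformly in $m$. Convolution with $\Phi$ maps $\mathbf H^1(B)'$ boundedly into $X$, so $\mathsf V:L^2(\Gamma)\to X$ is compact.

We use the Leray–Schauder degree [3, Chapter 2]. If $\mathcal K$ is a compact real linear operator and $I-\mathcal K$ is invertible, then $\deg(I-\mathcal K)=(-1)^q$, where $q$ is the total algebraic multiplicity of the eigenvalues of $\mathcal K$ in $(1,\infty)$. The degree is constant along norm-continuous paths of such operators. For finite rank it is the sign of the determinant.

**Lemma 3.2.** *The inverse of $I-\vartheta\mathcal N$ exists and is bounded uniformly in $m$, and*
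$$\deg(I-\vartheta\mathcal N)=\operatorname{sign}\det(I-\vartheta N).$$

*Proof.* For $g\in L^2(\Gamma)$, the function $\tau\cdot\mathsf Vg$ lies in $H^1(D)$ and is even in $x_2$. Hence $\mathsf j\mathsf Vg$ vanishes on every edge between mirror-image triangles. On $e$ it equals the trace of the lower projection minus that of the upper one.

Thus $\mathsf j\mathsf V$ maps into $\mathbb P_k(e)$, and its restriction to that space is $N$. The operators $\mathsf V\mathsf j$, $\mathsf j\mathsf V$ and $N$ therefore have the same nonzero eigenvalues, with the same algebraic multiplicities. The uniform bound follows from
$$(I-\vartheta\mathcal N)^{-1}=I+\vartheta\mathsf V\big(I+\vartheta(I-\vartheta N)^{-1}\mathsf j\mathsf V\big)\mathsf j .\qquad∎$$

We next describe the jets. Define $\rho$ and the matrix kernel $E$ by
$$\hat\rho(\xi)=\frac1{1+|\xi|^4},\qquad E=\nabla^2\rho-(\Delta\rho)I,\qquad\text{so that}\qquad \hat E(\xi)=\frac{|\xi|^2I-\xi\otimes\xi}{1+|\xi|^4}.$$
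Both kernels are even and square integrable. Away from $0$ they are smooth and decay rapidly with all derivatives. Also $\int E=0$. Write $\rho_\ell=\ell^{-2}\rho(\cdot/\ell)$ and $E_\ell=\ell^{-2}E(\cdot/\ell)$.

**Lemma 3.3.** *Let $\|\varphi\|_X\le1$, $\|w\|_{1;B}\le1$ and $u=Q^c\varphi$. Then $\|E_\ell*u\|\le C\ell^{1/2}$. Moreover, as $\ell\to0$,*
$$\ell^{-1}\int_{B^+}(E_\ell*u)\cdot w-2^{-3/2}\int_\Gamma(\mathsf j\varphi)\,w\cdot\tau\ \longrightarrow\ 0 \tag{3.9}$$
*uniformly in $\varphi$, $w$ and $m$.*

*Proof.* For functions on $\mathbb R^2$, put
$$d_av=v(\cdot+a)-v,\qquad [v]^2=\sup_{a\ne0}|a|^{-1}\|d_av\|^2 .$$
For a convex polygon $G$,
$$[1_Gv]^2+\|v\|_{0;\partial G}^2\le C_G\|v\|_{0;G}\|v\|_{1;G}. \tag{3.10}$$
Indeed, the points with $x,x+a\in G$ contribute at most $\min\{4\|v\|_{0;G}^2,\,|a|^2\|\nabla v\|_{0;G}^2\}$ to $\|d_a(1_Gv)\|^2$. The other points involve only a boundary strip of width $|a|$. This strip and the boundary term are controlled by the multiplicative trace inequality.

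For functions $v_T$ supported in distinct cells, $[\sum v_T]^2\le2\sum[v_T]^2$, because at most two differences are nonzero at almost every point. Let $u^t$ be the part of $u$ on cells of diameter at most $t$. By (3.8), (3.10) and scaling,
$$[u^t]+\big\|[\![u^t]\!]\big\|_{0;\Gamma}\le Ct^{1/2}. \tag{3.11}$$
In particular, $[u]\le C$.

Since $E$ is even with mean zero, $E_\ell*u=\int E(a)\,d_{\ell a}u\,da$. This proves the first assertion. For the same reason,
$$b_\ell(v,z):=\ell^{-1}(E_\ell*v,z)=-\frac1{2\ell}\int\big(E(a)\,d_{\ell a}v,\ d_{\ell a}z\big)\,da,\qquad |b_\ell(v,z)|\le C[v][z]. \tag{3.12}$$

By (3.11) and (3.12), the part $u^t$ contributes $O(t^{1/2})$ to both terms of (3.9). The cells of diameter greater than $t$ come from a finite list that does not depend on $m$. It therefore suffices to treat $u=1_Tv$ for one fixed cell $T$, with $v$ bounded in $\mathbf H^1(T)$.

By Rellich's theorem and density, bounded sets of $H^1$ have finite nets of smooth functions for which the right side of (3.10) is arbitrarily small. In view of (3.12), it remains to prove convergence for fixed smooth $v$ and $w$.

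Fix $a$. The differences $d_{\ell a}(1_Tv)$ and $d_{\ell a}(1_{B^+}w)$ are bounded. They are $O(\ell)$ outside strips of width $O(\ell)$ along $\partial T$ and $\partial B^+$, respectively. Strips along non-collinear segments overlap in area $O(\ell^2)$. Hence only the strip of width $\ell|a_2|$ along $\Gamma$ contributes in the limit:
$$\ell^{-1}\big(E(a)\,d_{\ell a}(1_Tv),\ d_{\ell a}(1_{B^+}w)\big)\longrightarrow|a_2|\int_\Gamma w\cdot E(a)[\![1_Tv]\!].$$
By (3.10), the left side is dominated by $C|a||E(a)|$, so we may integrate in $a$.

The symbol of $E$ shows that $\int E\,da_1=-\varrho''(a_2)\,\tau\otimes\tau$, where $\hat\varrho(\eta)=(1+\eta^4)^{-1}$. Consequently
$$-\tfrac12\int|a_2|E(a)\,da=\varrho(0)\,\tau\otimes\tau=2^{-3/2}\,\tau\otimes\tau .\qquad∎$$

Let $\mathcal S:\mathbf L^2\to X$ send $g$ to the class of $(Sg)|_D$, and put
$$\Lambda=1+\|\mathcal S\|,\qquad Y=S(I+ScS)^{-1}.$$

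**Lemma 3.4.** *As operators on $X$,*
$$\|\mathcal Sc_1YQ^c-\vartheta\mathcal N\|\le\omega(\ell)+C\Lambda\big(\ell^{1/2}+H/\ell\big),$$
*where $\omega(\ell)\to0$ as $\ell\to0$, independently of $m$, $H$ and $\gamma_0$.*

*Proof.* Let $\|\varphi\|_X\le1$, $u=Q^c\varphi$ and $y=Yu$. For $z\in\mathbf V\cap\mathbf H^2$, let $Az=-\Delta z+\nabla p_z$ be the Leray projection of $-\Delta z$. Then $SAz=z$, and $AS$ is the Leray projection. Testing the equation for $(I+ScS)^{-1}u$ with $Az$ gives
$$(Ay,Az)+(cy,z)=(u,Az). \tag{3.13}$$
The function $p_z$ is harmonic, and $\|\nabla p_z\|\le C\|Az\|$ by (3.7). The mean value property on discs of radius comparable to $1/H$ yields
$$\sup_B|\nabla p_z|\le CH\|Az\|. \tag{3.14}$$

Fix $\zeta\in C_c^\infty(B)$ equal to $1$ near $\overline D$, and set
$$\psi=\zeta\,(\rho_\ell*u),\qquad \tilde y=\ell^4(\nabla\operatorname{div}\psi-\Delta\psi)\in\mathbf V\cap\mathbf H^2 .$$
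By the rapid decay of $\rho$, we have $(I+\ell^4\Delta^2)\psi=u+g$ with
$$\|g\|+\|\tilde y-\ell^2E_\ell*u\|\le C\ell^4 .$$
Also $\|\psi\|\le C$, and Lemma 3.3 gives $\|\tilde y\|\le C\ell^{5/2}$. Since $Az$ is orthogonal to gradients and $\operatorname{div}z=0$,
$$(A\tilde y,Az)+\ell^{-4}(\tilde y,z)=\ell^4(\Delta^2\psi,Az)-(\psi,\Delta z)=(u+g,Az)-(\psi,\nabla p_z).$$
Subtract this from (3.13) and take $z=y-\tilde y$. By (3.7) and (3.14),
$$\begin{aligned}\|Az\|^2+\ell^{-4}\|z\|^2&\le-(g,Az)+(\psi,\nabla p_z)-\big((c-\ell^{-4})\tilde y,z\big)\\&\le C(\ell^4+H)\|Az\|+C\ell^{-1/2}\|z\|.\end{aligned}$$
It follows that $\ell^{-2}\|z\|\le C(H+\ell^{3/2})$, and hence
$$\|\mathcal Sc_1(y-\tilde y)\|_X\le C\Lambda\big(H/\ell+\ell^{1/2}\big).$$

It remains to identify $\mathcal Sc_1\tilde y$. The function $c_1\tilde y$ is supported in $B$, and by Lemma 3.3
$$c_1\tilde y-\vartheta\,2^{-3/2}(\mathsf j\varphi)\tau\,ds\longrightarrow0\quad\text{in }\mathbf H^1(B)',$$
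uniformly as $\ell\to0$. The Green matrix of $H^{-1}\Omega$ is
$$\Phi(x-x')-\frac{\log H}{4\pi}I+W(Hx,Hx'),$$
where $W$, the regular part of the Green matrix of $\Omega$, is smooth near $(0,0)$. Constants vanish in $X$. Therefore $\|\mathcal SF-\Phi*F\|_X\le CH\|F\|_{\mathbf H^1(B)'}$ for $F$ supported in $B$. Taking $F=c_1\tilde y$ completes the proof. ∎

We now return to the fully discrete operator. Put
$$\varepsilon=\|S-S_h\|+\|Q^fS_h\|+\|Q_2S_h\|.$$

**Lemma 3.5.** *There is $\eta_0>0$ such that*
$$\Lambda\big(\ell^{1/2}+H/\ell+\varepsilon\ell^{-3}\big)\le\eta_0 \tag{3.15}$$
*implies $\operatorname{sign}\mathcal D=\operatorname{sign}\det(I-\vartheta N)$ for the weights* (3.6).

*Proof.* Let $Y_h=S_h(I+S_hcS_h)^{-1}$. With $Z=c^{1/2}S$, the operator $c^{1/2}Y=Z(I+Z^*Z)^{-1}$ is a block of the inverse of
$$\begin{pmatrix}I&Z^*\\-Z&I\end{pmatrix}.$$
This matrix is the identity plus a skew-adjoint operator, so its inverse has norm at most $1$. The same holds with $S_h$. The resolvent identity and (3.7) give
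$$\|Y_h\|\le\ell^2,\qquad \|Y-Y_h\|\le\ell^2\|c^{1/2}(S-S_h)\|\le C\varepsilon . \tag{3.16}$$

Substituting $P_i=I-Q_i$, we obtain
$$I+\sum_iP_iS_hc_iS_h=(I-Q^c\mathcal M-\mathcal E)(I+S_hcS_h),$$
where
$$\mathcal M=\mathcal Sc_1Y_h,\qquad \mathcal E=\big(Q^c(S_h-S)+Q^fS_h\big)c_1Y_h+Q_2S_hc_2Y_h .$$
Both operators have finite rank. By (3.16), $\|\mathcal M\|\le C\Lambda\ell^{-1}$ and $\|\mathcal E\|\le C\varepsilon\ell^{-2}$. For small $\eta_0$ we thus have $\|\mathcal E\|\le\frac12$.

The operators $I+S_hcS_h$ and $I-\mathcal E$ have positive determinants. By Sylvester's identity,
$$\operatorname{sign}\mathcal D=\operatorname{sign}\det(I-\mathcal F),\qquad \mathcal F=\mathcal M(I-\mathcal E)^{-1}Q^c:X\to X .$$
The preceding bounds give $\|\mathcal F-\mathcal Sc_1YQ^c\|\le C\Lambda\varepsilon\ell^{-3}$. For small $\eta_0$, Lemmas 3.2 and 3.4 then imply
$$\|\mathcal F-\vartheta\mathcal N\|<\|(I-\vartheta\mathcal N)^{-1}\|^{-1}.$$
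The segment from $I-\vartheta\mathcal N$ to $I-\mathcal F$ consists of invertible operators, so their degrees agree. Lemma 3.2 gives the result. ∎

*Proof of Theorem 3.1.* We use the original variables. Put $\epsilon_i=\|Q_iS_h\|$. By (2.1), (3.1) and the Poincaré inequality on convex cells, $\epsilon_i\le C\nu^{-1}\bar h^2$ for $k\ge1$, and $\epsilon_i\le C\nu^{-1}\bar h$ for $k=0$. Choose $C_0$ so that the hypothesis gives
$$2(\epsilon_1^2+\epsilon_2^2)\le\alpha .$$

Consider a solution of the discrete system (2.3) with arbitrary $\lambda_i\ge0$. Let $t_1+t_2=1$, with $t_i$ proportional to $(1+\lambda_i)/\alpha_i$. Put $\gamma=\gamma_1+\gamma_2$ and
$$\beta=t_2\gamma_1-t_1\gamma_2=t_1\frac{1-\chi_2}{\alpha_2}-t_2\frac{1-\chi_1}{\alpha_1}.$$
Then $\gamma_1=t_1\gamma+\beta$ and $\gamma_2=t_2\gamma-\beta$. Pointwise, $|\beta|\le\min\{\gamma,1/\alpha\}$ and $\sup\gamma\le\gamma+2/\alpha$. Hence $\beta^2\sup\gamma\le3\gamma/\alpha^2$, which implies
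$$\|\beta y\|\,\|\gamma y\|\le\sqrt3\,\alpha^{-1}(\gamma y,y).$$
Testing the sum of the control equations with $S_h\gamma y$ gives
$$(\gamma y,y)+\sum_it_i\|P_iS_h\gamma y\|^2=\big((Q_1-Q_2)S_h\beta y,\ S_h\gamma y\big)\le(\epsilon_1^2+\epsilon_2^2)\|\beta y\|\,\|\gamma y\|.$$
The right side is at most $\frac{\sqrt3}2(\gamma y,y)$. Thus $\gamma y=0$ and $u_1=u_2=0$. This proves (U), and it proves (Z) if nobody is blocked.

Suppose that player 1 is blocked, so that $S_hy=Q_1S_hy$. Player 2 is then not blocked, and (2.4) gives
$$\alpha_2\|y\|^2\le-(S_hy,P_2S_h\chi_2y)=\big(Q_1S_hy,(Q_2-Q_1)S_h\chi_2y\big)\le\epsilon_1(\epsilon_1+\epsilon_2)\|y\|^2 .$$
Since $\epsilon_1(\epsilon_1+\epsilon_2)\le\frac34\alpha$, this contradicts $\|y\|=\delta$. The case of player 2 is symmetric. ∎

*Proof of Theorem 3.2.* We first verify (3.15) for both $\vartheta_1$ and $\vartheta_2$.

Let $k\ge1$. Then (3.7) and (3.1) give $\Lambda\le C$ and $\varepsilon\le C(\underline h/H)^2$. By (3.3),
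$$\ell^3\le C/K,\qquad (\underline h/H)^2\le C\ell^3/K .$$
Since $n\ge2^m$, we also have $H\le C2^{-m}\le C\underline h/H\le C\ell^{3/2}$. Hence (3.15) holds for large $K$.

Let $k=0$. The embedding $H^2(\Omega)\subset W^{1,p}(\Omega)$ and scaling give $\Lambda\le C_pH^{-2/p}$ for every $p\in[2,\infty)$. Here $\ell$ is comparable to $H^{s/3}$. Taking $p$ large, we get $\Lambda(\ell^{1/2}+H/\ell)\to0$ as $n\to\infty$. For fixed $n$, we have $\varepsilon\to0$ as $\underline h\to0$. So (3.15) holds again.

By Lemma 3.5, (3.5) and continuity, there is $\mu_*$ between $\mu(\vartheta_2)$ and $\mu(\vartheta_1)$ with
$$\mathcal D(\chi_1/\alpha_1,\ \gamma_0+\mu_*)=0 .$$

(a) Take $\gamma_0=\chi_2/\alpha_2$. Then the discrete system (2.3) has a solution with $y\ne0$ for $\lambda_1=0$ and $\lambda_2=\alpha_2\mu_*>0$. Scaled to $\|y\|=\delta$, it is a constrained equilibrium.

(b) Take $\gamma_0=0$ and $\alpha_2=1/\mu_*$. By (3.6), this cost has the stated size. The discrete system (2.2) is square and singular. After division of its equations by $\alpha_i$, its transpose has a null vector $(v_1,v_2)\ne0$ in the product of the control spaces. With $\gamma_i=\chi_i/\alpha_i$, this vector satisfies
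$$v_j+P_jS_h\sum_i\gamma_iS_hv_i=0,\qquad j=1,2 .$$
The fields $\gamma_iS_hv_i$ cannot both vanish, since then $v_1=v_2=0$. An equilibrium can exist only if
$$\sum_i\big(y_{i,d}-S_hf,\ \gamma_iS_hv_i\big)=0,$$
and this equation defines a closed hyperplane of data. ∎

## 4 An Example

The following analytic example shows that badly shaped elements are not the cause of the failure.

**Example 4.1 (A half-observed square).** Let $\Omega=O_2=(-1,1)^2$, $O_1=(-1,1)\times(0,1)$ and $k=1$. By reflection symmetry, $N(R)$ is diagonal in the basis $1,\ x_1-\frac12$. Its entries $n_0(R)$ and $n_1(R)$ are analytic for $R>0$, as one sees by mapping $T_R$ to $T_1$. By (3.4), $n_0-n_1$ is not constant.

Hence, for every $R\ne\frac12$ close enough to $\frac12$, the matrix $N(R)-N(\frac12)$ has two distinct real eigenvalues. One of them is nonzero. The conclusion of Lemma 3.1 therefore holds for one of the two assignments $\{R_+,R_-\}=\{R,\frac12\}$.

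Take $\sigma=1$ and $H_0=\frac12$, and let $\mathscr T_0$ be the square cut along its diagonals. Theorem 3.2 then holds on meshes of right isosceles triangles in which a single vertex is displaced. The displacement can be any sufficiently small fixed fraction of the local mesh size, and the constants depend on it.

Iterative methods are also affected. For one of the costs $\al_2=1/\mu(\vartheta_j)$ we have $\mathcal D<0$, and this persists on an interval of $\alpha_2$. By Sylvester's identity, the matrix of the discrete system (2.2) then has negative determinant. Consider any simultaneous iteration
$$u_i\leftarrow u_i-M_i\nabla_{u_i}\mathcal J_i$$
with fixed symmetric positive definite $M_i$. The preconditioned matrix has a negative eigenvalue, so the error propagation matrix has an eigenvalue greater than $1$. The iteration therefore diverges from almost every starting point.

This covers the damped fixed-point iteration and simultaneous best response. For the continuous game, simultaneous best response is a contraction, since its error maps are $-G_i(I+G_i)^{-1}$ with $G_i=S\chi_iS/\alpha_i$.

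## 5 Conclusion

In two dimensions, the unconditional existence and uniqueness theory of [1] does not extend to partial observation with separate control meshes. For $k\ge1$, properties (U) and (Z) are guaranteed by $\nu^2\min_i\alpha_i\ge C\bar h^4$, and this condition is sharp up to the constant. A common control mesh removes the restriction. Below the threshold, the constrained scheme can have an error of the full size $\delta$ for zero data, where the exact solution vanishes.

Several questions are not settled here. For $k=0$, a gap remains between the sufficient exponent $2$ and the counterexamples at exponents $4+s$. Non-existence is proved only when one player observes the whole domain, whereas spurious constrained equilibria are obtained for every pair of polygonal regions other than $O_1=O_2=\Omega$. Our meshes contain a coarsened patch, and we have not treated globally uniform meshes or three dimensions.
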